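\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage{paralist}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\D}{\mathbf{D}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\softO}{\widetilde{\mathcal{O}}}
\newcommand{\fhtw}{\mathsf{fhtw}}
\newcommand{\subw}{\mathsf{subw}}
\newcommand{\rw}{\mathsf{rw}}
\newcommand{\att}{\mathit{att}}
\newcommand{\cP}{\overline{P}}
\newcommand{\bP}{\partial P}
\newcommand{\head}[1]{\smallskip{\noindent\bf #1}}
\newcommand{\step}[1]{\smallskip\underline{\em #1}}
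\newcommand{\TAB}{\makebox[3ex][r]{}}

\title{Covers of Query Results without Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We introduce generating covers, a lossless representation of the result of a join query. A generating cover consists of a subset of the result and of tables of local changes that produce the remaining tuples. After sorting and indexing, it supports enumeration with constant delay and constant extra space.

For any fixed natural join query $Q$ and any database $\D$, a combinatorial algorithm computes a generating cover in time $|\D|^{\rw(Q)}$, up to a polylogarithmic factor. The exponent $\rw(Q)$ is a new width measure that never exceeds the submodular width. For each $k\geq 3$, we give a query over binary relations for which it is $(3k-1)/2$, whereas the submodular width is $2k-1$ and, in the worst case, every union-product circuit for the result has size $|\D|^{2k-1-o(1)}$. Factorized representations are thus not the most succinct ones with this enumeration guarantee, and the submodular width is not the optimal exponent for combinatorial join algorithms. On these queries, our exponent is optimal for such algorithms under the Combinatorial Clique Hypothesis.

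The same time bound holds for finding a result tuple of minimum total weight.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

This paper asks how much of a join result must be stored if its tuples are to be enumerated with constant delay. Kara and Olteanu~\cite{KO18} showed that a subset of the result, called a cover, suffices if it comes with a decomposition of the query. Covers are as succinct as factorized representations over the same decomposition~\cite{OZ15}. By using several decompositions at once, one obtains the exponent $\subw(Q)$, the submodular width of the query $Q$~\cite{Marx13,PANDA,BS19}. We replace the decompositions by local changes. A result tuple need not be stored if it arises from a smaller result tuple by a change to some of its attributes, provided that this change is recorded in a table. We call the remaining tuples together with the tables a \emph{generating cover}. This representation has three main properties.

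First, it can be more succinct than any factorization. For every query $Q$ and database $\D$, there is a generating cover of size $\softO(|\D|^{\rw(Q)})$, where $\rw(Q)\leq\subw(Q)$ is the \emph{rigid width} of $Q$. For each $k\geq 3$, we construct a query $Q_k$ over binary relations with the following worst-case sizes, which are tight up to polylogarithmic factors.

\begin{center}
\begin{tabular}{lcc}
\toprule
 & $Q_3$ & $Q_k$\\\midrule
Covers over the best decomposition & $|\D|^5$ & $|\D|^{2k-1}$\\
Arbitrary union-product circuits & $|\D|^5$ & $|\D|^{2k-1}$\\
Generating covers & $|\D|^4$ & $|\D|^{(3k-1)/2}$\\
\bottomrule
\end{tabular}
\end{center}

\noindent The ratio of the exponents tends to $3/4$. The reason for the gap is that a decomposition can only use separators of the query that fit together in a tree. Local changes can use separators that cross. A tuple that no local change can decrease satisfies one functional dependency for each of these separators, and such cyclic systems of dependencies can have few solutions.

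Second, the enumeration guarantee is that of covers. After linearithmic pre-computation on a generating cover, the result is enumerated without repetition, with constant delay, and with a constant number of writable registers.

Third, a generating cover can be computed in time $\softO(|\D|^{\rw(Q)})$ by sorting, partitioning, projecting, and joining relations. Bringmann and Gorbachev~\cite{BG26} ask whether the submodular width is the optimal exponent for combinatorial algorithms, that is, for algorithms that avoid the algebraic techniques behind fast matrix multiplication. They report that no self-join-free query over binary relations is known on which such an algorithm does better. The queries $Q_k$ answer this in the negative, for deciding emptiness as well as for enumeration. Under the Combinatorial Clique Hypothesis, $(3k-1)/2$ is their exact combinatorial exponent.

The approach has limits. We obtain no algorithm for counting the result tuples. For queries over binary relations, the rigid width is always within a constant factor of the treewidth. We prove matching lower bounds for the queries $Q_k$, but not for all queries.

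\head{The contributions} are organized as follows:
\begin{itemize}
\item Section~\ref{sec:covers} defines generating covers and the rigid width, and gives the enumeration result. It also shows that a generating cover can be stored as a single subset of the query result without increasing its size.

\item Section~\ref{sec:computing} computes a generating cover for any natural join query in time $\softO(|\D|^{\rw(Q)})$. The algorithm makes a constant number of calls to \textsf{PANDA}~\cite{PANDA}. Between calls, it discards tuples so as to create functional dependencies that need not hold in the query result.

\item Section~\ref{sec:separation} constructs the queries $Q_k$ and proves their upper and lower bounds.

\item Section~\ref{sec:aggregates} extends the algorithm to min-sum aggregates and to enumeration in order of total weight.
\end{itemize}
The proofs are in the appendix.

\head{Related work.} Our results build on work on succinct representations, on query evaluation below the submodular width, and on locally optimal solutions.

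Factorized representations~\cite{OZ15} and covers~\cite{KO18} attain the fractional hypertree width. Berkholz and Schweikardt~\cite{BS19} obtain constant-delay enumeration from bounded submodular width. Deep and Koutris~\cite{DK18} save space at the price of a larger delay. Berkholz and Vinall-Smeeth~\cite{BV25} prove lower bounds for union-product circuits using random databases, and Schoell and Vinall-Smeeth~\cite{SV26} derive fine-grained ones from pursuit-evasion games. Our circuit lower bound follows their ideas. The new part of the separation is the upper bound.

Algebraic algorithms can beat the submodular width. Fast matrix multiplication does so for certain Boolean queries~\cite{AHS25}. Following Alman and Vassilevska Williams~\cite{AV26}, cliques and hypercliques can be listed in time polynomially below their worst-case number plus nearly linear in their actual number~\cite{Rect26}. These results are incomparable with ours: we gain nothing on cliques, but we need no algebra, and our delay and extra space are constant. Uncolored even cycles can also be listed below the submodular width~\cite{NNP26}; there, all relation symbols refer to the same graph. Lanzinger, Merkl, and Suciu separate several variants of the submodular width, from the adaptive width upwards (see~\cite{BG26}). All these variants are equal to $2k-1$ on our queries.

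Paturi, Pudl\'ak, and Zane~\cite{PPZ97} use the fact that isolated solutions of a CNF formula have short descriptions. Our enumeration is an instance of the reverse search of Avis and Fukuda~\cite{AF96}, combined with Uno's alternating output~\cite{Uno03}. Assignments in which every node of a graph is a function of its neighbors are studied in guessing games~\cite{Riis07} and, dually, in index coding. The entropy inequality that we need for $k=3$ is known from the latter area~\cite{BKL13}; we give a direct proof for all $k$.

\section{Preliminaries}
\label{sec:preliminaries}

{\noindent\bf Databases and Queries.}
A natural join query has the form $Q=R_1(S_1)\Join\dots\Join R_m(S_m)$, where the $R_i$ are distinct relation symbols and the schemas $S_i$ are non-empty sets of attributes. We write $V=\bigcup_i S_i$. A database $\D$ provides a relation for each symbol, and $|\D|\geq 2$ is its total number of tuples. A tuple $t$ whose schema contains $S_i$ \emph{satisfies} $R_i$ if $\pi_{S_i}t\in R_i$. The result $Q(\D)$ consists of the tuples over $V$ that satisfy all relations. Attributes and data values are linearly ordered, and tuples over the same schema are compared lexicographically. A \emph{graph query} has one attribute for each node of a graph and one binary relation symbol for each edge.

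\head{Polymatroids and Widths.}
A \emph{polymatroid} is a monotone submodular function $h:2^V\to\mathbb{R}$ with $h(\emptyset)=0$. We write $h(Y\mid X)=h(X\cup Y)-h(X)$. By submodularity, this quantity does not increase when $X$ grows. A polymatroid is \emph{edge-dominated} if $h(S_i)\leq 1$ for all $i$.

A \emph{decomposition} of $Q$ is a tree with a bag of attributes at each node, such that each $S_i$ lies in some bag and the bags containing any given attribute form a subtree. The fractional hypertree width $\fhtw(Q)$ is the minimum, over all decompositions, of the largest fractional edge cover number of a bag. The submodular width is
\[
\subw(Q)=\max_{h}\ \min_{\mathcal T}\ \max_{B\text{ bag of }\mathcal T}h(B),
\]
where $h$ ranges over the edge-dominated polymatroids and $\mathcal T$ over the decompositions. We have $\subw(Q)\leq\fhtw(Q)$~\cite{Marx13}.

\head{Brambles.}
Two node sets of a graph \emph{touch} if they intersect or are joined by an edge. A \emph{bramble} is a family of non-empty connected node sets that touch pairwise. Its \emph{order} is the least size of a set that meets all its members. Every decomposition has a bag that meets all members of a given bramble~\cite{ST93}.

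\head{Factorized Representations.}
By a factorized representation we mean an arbitrary union-product circuit~\cite{OZ15,BV25}. Each gate $g$ computes a relation over a schema $\att(g)$. An input gate holds one value of one attribute. A union gate takes the union of relations over the same schema, and a product gate takes the Cartesian product of relations over disjoint schemas. The size of the circuit is its number of wires. Unions need not be disjoint, and the circuit need not follow a decomposition.

\head{Computational Model.}
We use the word RAM, with each data value occupying one register. The query is fixed. The notation $\softO$ hides a factor $\log^c|\D|$, where $c$ may depend on the query. A static dictionary on $n$ keys with linear size and constant lookup time can be built deterministically in time $\calO(n\log n)$~\cite{HMP01}.

\head{Disjunctive Rules.}
We use the following special case of the guarantee of the \textsf{PANDA} algorithm of Abo Khamis, Ngo, and Suciu for disjunctive datalog rules under degree constraints.

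\begin{theorem}[\cite{PANDA}]\label{thm:panda}
Fix a query $Q$, a non-empty family $\calB$ of subsets of $V$, and sets $X_j\subset Y_j\subseteq V$ for $j\in[\ell]$. Let $b$ be the maximum of $\min_{B\in\calB}h(B)$ over the edge-dominated polymatroids $h$ with $h(Y_j)=h(X_j)$ for all $j\in[\ell]$.

Suppose we are given a database $\D$ and polynomial-size relations $F_j$ over $Y_j$ that satisfy the functional dependencies $X_j\to Y_j$. In time $\softO(|\D|+\sum_j|F_j|+|\D|^b)$, \textsf{PANDA} computes a relation $T_B$ over each $B\in\calB$ such that every tuple $t\in Q(\D)\Join F_1\Join\dots\Join F_\ell$ has $\pi_Bt\in T_B$ for at least one $B\in\calB$.
\end{theorem}

\section{Generating Covers for Join Queries}
\label{sec:covers}

This section defines generating covers, shows how to enumerate from them, and introduces the width measure that bounds their size.

For a non-empty set $P\subseteq V$, let $\cP$ be the union of the schemas $S_i$ that meet $P$. The \emph{boundary} of $P$ is $\bP=\cP\setminus P$. The boundary values of a result tuple determine which values it may take on $P$.

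\begin{definition}[Tables and Moves]
A {\em $P$-table} is a relation over $\cP$ whose tuples satisfy all relations $R_i$ with $S_i\cap P\neq\emptyset$. A {\em block} of the table is a maximal set of its tuples that agree on $\bP$. Let $t$ be a tuple over $V$ such that $\pi_{\cP}t$ is in the table. A {\em move} replaces $\pi_{\cP}t$ in $t$ by another tuple of the same block.
\end{definition}

A move takes a result tuple to a result tuple. Indeed, the relations that meet $P$ are satisfied by the definition of a $P$-table, and the other relations see no change. A move to a smaller tuple of the block makes the entire tuple smaller.

\begin{definition}[Generating Covers]\label{def:cover}
Let a $P$-table $M_P$, possibly empty, be given for each non-empty $P\subseteq V$. The set $P$ {\em reduces} a tuple $t\in Q(\D)$ if $\pi_{\cP}t$ belongs to $M_P$ and is not the least tuple of its block. A result tuple is {\em irreducible} if no set reduces it.

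The pair $(K,\{M_P\}_P)$ is a {\em generating cover} of $Q(\D)$ if $K$ is a subset of $Q(\D)$ that contains all irreducible tuples. Its size is $|K|+\sum_P|M_P|$.
\end{definition}

\begin{example}
Let $Q=R_1(A,B)\Join R_2(B,C)$. We take $M_{\{A\}}=R_1$ and $M_{\{C\}}=R_2$, and leave the other tables empty. In the instance below, horizontal lines separate the blocks.
\begin{center}
\begin{tabular}[t]{cc}
\multicolumn{2}{c}{$M_{\{A\}}$}\\\toprule
$A$&$B$\\\midrule
$a_1$&$b_1$\\ $a_2$&$b_1$\\ $a_3$&$b_1$\\\hline
$a_2$&$b_2$\\\bottomrule
\end{tabular}\qquad
\begin{tabular}[t]{cc}
\multicolumn{2}{c}{$M_{\{C\}}$}\\\toprule
$B$&$C$\\\midrule
$b_1$&$c_1$\\ $b_1$&$c_2$\\\hline
$b_2$&$c_2$\\ $b_2$&$c_3$\\\bottomrule
\end{tabular}\qquad
\begin{tabular}[t]{ccc}
\multicolumn{3}{c}{$K$}\\\toprule
$A$&$B$&$C$\\\midrule
$a_1$&$b_1$&$c_1$\\ $a_2$&$b_2$&$c_2$\\\bottomrule
\end{tabular}
\end{center}
Two of the eight result tuples are irreducible. Each of the other six is reached from $K$ by at most two moves.
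\end{example}

In general, many moves may be needed, since a move on one set changes the boundary values of other sets. Nevertheless, the moves organize the result as a forest of constant degree whose roots are the irreducible tuples. The parent and the children of a tuple can be found by a constant number of lookups, so the forest can be traversed without a stack.

\begin{theorem}\label{thm:enum}
Given a generating cover of $Q(\D)$ of size $s$, the tuples of $Q(\D)$ can be enumerated without repetition with $\calO(s\log s)$ pre-computation time and with $\calO(1)$ delay and extra space.
\end{theorem}

As with covers, one relation is enough to hold the representation.

\begin{proposition}\label{prop:one}
If $Q(\D)$ has a generating cover of size $s$, then there is a relation $C\subseteq Q(\D)$ with at most $s$ tuples such that $(C,\{\pi_{\cP}C\}_P)$ is a generating cover.
\end{proposition}

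This proposition concerns size only. Our time bounds are for generating covers with separate tables, which may contain tuples that do not extend to result tuples.

We now turn to size bounds. Suppose that we can afford a table on $\cP$. Then the irreducible tuples whose projections occur in it satisfy the functional dependency $\bP\to P$. A hard instance must therefore, for each $P$, either make the table on $\cP$ as expensive as the set $K$ itself or satisfy this dependency. The next definition expresses this alternative for polymatroids.

\begin{definition}[Rigid Width]\label{def:rigid}
A polymatroid $h$ is {\em rigid} for $Q$ if every non-empty set $P\subseteq V$ satisfies
\[
h(\cP)=h(V)\qquad\text{or}\qquad h(\cP)=h(\bP).
\]
The {\em rigid width} $\rw(Q)$ is the maximum of $h(V)$ over the rigid edge-dominated polymatroids.
\end{definition}

The maximum ranges over a finite union of polytopes, so it is attained and computable. Although the definition does not mention decompositions, it is at least as good as all of them together.

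\begin{proposition}\label{prop:subw}
Every natural join query $Q$ satisfies $1\leq\rw(Q)\leq\subw(Q)$.
\end{proposition}

The next example shows by elementary counting how moves can do better than decompositions.

\begin{example}[Wagner Graph]\label{ex:wagner}
Consider the graph query with attributes $0,\dots,7$ in which $v$ is adjacent to $v-1$, $v+1$, and $v+4$ modulo $8$. Assume that each attribute has at most $d$ values. Every decomposition has a bag with at least five attributes, and factorized representations need size $\Omega((d/\log d)^5)$ in the worst case (Lemmas~\ref{lem:bramble} and~\ref{lem:circuit} below).

For each $v$, let $M_{\{v\}}$ be the join of the three relations at $v$. It has at most $d^4$ tuples. Let $f_v$ map the values of the three neighbors of $v$ to the least compatible value of $v$, if there is one. In an irreducible tuple $(x_0,\dots,x_7)$, every $x_v$ is given by $f_v$. We define
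\[
a(x_3,x_4,x_7)=|\{x_2: f_3(x_2,x_4,x_7)=x_3\}|,\qquad
b(x_7,x_0,x_3)=|\{x_6: f_7(x_6,x_0,x_3)=x_7\}|.
\]
To list the irreducible tuples with $b\leq a$, we choose $x_1$, $x_4$, and $x_7$, which determine $x_0$. For each $x_3$ with $b\leq a$, we try the $b$ possible values of $x_6$. This gives at most $\sum_{x_3}a(x_3,x_4,x_7)\leq d$ pairs $(x_3,x_6)$. All neighbors of $2$ and of $5$ now have values, so $x_2$ and $x_5$ are determined. The case $a\leq b$ is symmetric under $v\mapsto v+4$.

There are thus at most $2d^4$ irreducible tuples, and we obtain a generating cover in time $\calO(d^4)$.
\end{example}

\section{Computing Generating Covers}
\label{sec:computing}

In Example~\ref{ex:wagner}, we knew in advance which tables we could afford. For a general query, this depends on the data and may differ between parts of the result. We let \textsf{PANDA} make the choice.

Let $\calP$ be the family of non-empty sets $P$ with $\cP\neq V$. The algorithm in Figure~\ref{fig:algorithm} starts with empty global relations $K$ and $M_P$ and with the call for $\calF=\emptyset$. In each call, $\calF\subseteq\calP$ is the family of sets whose functional dependencies have been established. For $P\in\calF$, the dependency $\bP\to\cP$ holds in the relation $F_P$. The call asks \textsf{PANDA} to produce, for each result tuple compatible with these relations, either the tuple itself or its projection onto $\cP$ for some new set $P$. In the second case, keeping only the least tuple of each block yields one more dependency.

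\begin{figure}[h]
\begin{center}
\begin{tabular}{|l|}\hline
{\bf generate} (family $\calF$, relations $\{F_P\}_{P\in\calF}$)\\\hline
{\bf let} $\calB=\{V\}\cup\{\cP : P\in\calP\setminus\calF\}$;\\
compute $\{T_B\}_{B\in\calB}$ by Theorem~\ref{thm:panda}, using the relations $F_P$ and the dependencies $\bP\to\cP$ for $P\in\calF$;\\
add to $K$ the tuples of $T_V$ that satisfy all relations of $Q$;\\
{\bf foreach} $P\in\calP\setminus\calF$ {\bf do}\\
\TAB {\bf let} $T$ be the set of tuples of $T_{\cP}$ that satisfy all relations meeting $P$;\\
\TAB add $T$ to $M_P$;\\
\TAB {\bf let} $F_P$ consist of the least tuple of each block of $T$;\\
\TAB {\bf generate} ($\calF\cup\{P\}$, $\{F_{P'}\}_{P'\in\calF\cup\{P\}}$);\\\hline
\end{tabular}
\end{center}
\caption{Computing a generating cover $(K,\{M_P\}_P)$.}
\label{fig:algorithm}
\end{figure}

The rigid width bounds the cost of every call, whichever dependencies are available to it.

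\begin{lemma}\label{lem:call}
Let $\calF\subseteq\calP$, and let $h$ be an edge-dominated polymatroid with $h(\cP)=h(\bP)$ for all $P\in\calF$. Then $h(V)\leq\rw(Q)$, or $h(\cP)\leq\rw(Q)$ for some $P\in\calP\setminus\calF$.
\end{lemma}

The number of calls depends only on the query. This gives our main upper bound.

\begin{theorem}\label{thm:main}
For any natural join query $Q$ and database $\D$, a generating cover of $Q(\D)$ of size $\softO(|\D|^{\rw(Q)})$ can be computed in time $\softO(|\D|^{\rw(Q)})$.
\end{theorem}

\begin{corollary}[Theorems~\ref{thm:enum} and~\ref{thm:main}]\label{cor:enum}
For any natural join query $Q$ and database $\D$, the tuples of $Q(\D)$ can be enumerated with $\softO(|\D|^{\rw(Q)})$ pre-computation time and with $\calO(1)$ delay and extra space. In particular, emptiness of $Q(\D)$ can be decided in time $\softO(|\D|^{\rw(Q)})$.
\end{corollary}

Both statements also apply to queries with self-joins, since each occurrence of a relation symbol can be given its own copy of the relation.

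\section{Generating Covers versus Factorized Representations}
\label{sec:separation}

We now construct queries whose rigid width is about three quarters of their submodular width.

For $k\geq 3$, let $n=3k-1$. The \emph{Andr\'asfai graph} $G_k$ has the nodes $0,\dots,n-1$, and two nodes $u<v$ are adjacent if $v-u\equiv 1\pmod 3$. Since $n\equiv 2\pmod 3$, this is the same as requiring that their difference modulo $n$ lies in $\{1,4,\dots,3k-2\}$. The graph is therefore $k$-regular and invariant under rotation. The graph $G_3$ is the Wagner graph.

To express the bounds in terms of the database size, we double each node.

\begin{definition}\label{def:qk}
The graph query $Q_k$ has two attributes $v^-$ and $v^+$ for each node $v$ of $G_k$. Two attributes are adjacent if they belong to the same node or to adjacent nodes of $G_k$.
\end{definition}

The upper bound rests on one property of $G_k$. If $v\equiv c\pmod 3$, then all neighbors of $v$ that are larger than $v$ have residue $c+1$. Suppose that every node is a function of its neighbors. We can reveal the nodes of residue $c+1$ and then scan the other nodes in increasing order, so that the nodes of residue $c$ cost nothing. Summing over the three choices of $c$ gives the following bound.

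\begin{lemma}\label{lem:upper}
For $k\geq 3$, we have $\rw(Q_k)\leq(3k-1)/2$.
\end{lemma}

The lower bound for factorized representations comes from a bramble.

\begin{lemma}\label{lem:bramble}
For $k\geq 3$, the graph $G_k$ has a bramble of order at least $2k-1$, and the graph of $Q_k$ has a bramble of order at least $4k-2$.
\end{lemma}

\begin{lemma}\label{lem:circuit}
Let $Q$ be a graph query whose graph has a bramble of order at least $q$. For every sufficiently large $d$, there is a database $\D$ of size $\Theta(d^2)$ over $d$ values such that each factorized representation of $Q(\D)$ has size $\Omega((d/\log d)^q)$.
\end{lemma}

The Combinatorial Clique Hypothesis states that for no $n\geq 3$ and $\epsilon>0$ can a combinatorial algorithm detect an $n$-clique in a graph with $d$ nodes in time $\calO(d^{n-\epsilon})$; see~\cite{FKZ23,BG26}. Only the last part of the next theorem depends on it.

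\begin{theorem}\label{thm:separation}
Let $k\geq 3$.
\begin{enumerate}[(i)]
\item We have $\subw(Q_k)=\fhtw(Q_k)=2k-1$. There are arbitrarily large databases $\D$ such that each factorized representation of $Q_k(\D)$ has size $\Omega(|\D|^{2k-1}/\log^{4k-2}|\D|)$.

\item We have $\rw(Q_k)=(3k-1)/2$. There are arbitrarily large databases $\D$ such that each generating cover of $Q_k(\D)$ has size $\Omega(|\D|^{(3k-1)/2})$.

\item Under the Combinatorial Clique Hypothesis, there is no $\epsilon>0$ for which a combinatorial algorithm decides emptiness of $Q_k(\D)$ in time $\calO(|\D|^{(3k-1)/2-\epsilon})$.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:main} and the size bounds of~\cite{OZ15,KO18}, this proves the table in Section~\ref{sec:introduction}. By Proposition~\ref{prop:one}, the result of $Q_k$ always has a subset of size $\softO(|\D|^{(3k-1)/2})$ from which, after indexing, it can be enumerated with constant delay and extra space.

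We close the section with a limit on what the rigid width can achieve for graph queries.

\begin{proposition}\label{prop:limit}
A graph query $Q$ of treewidth $\tau$ satisfies $\rw(Q)\geq(\tau+1)/3$.
\end{proposition}

For comparison, a graph of treewidth $\tau$ has a bramble of order $\tau+1$~\cite{ST93}, so Lemma~\ref{lem:circuit} forces an exponent of at least $(\tau+1)/2$ for factorized representations. The queries $Q_k$ have $\tau+1=4k-2$, and their rigid width is asymptotically $3(\tau+1)/8$.

\section{Generating Covers for Min-Sum Aggregate Queries}
\label{sec:aggregates}

Suppose that each relation $R_i$ comes with a function $\psi_i$ that assigns to each of its tuples an integer weight fitting in a register. The weight of a result tuple $t$ is $\psi(t)=\sum_i\psi_i(\pi_{S_i}t)$. Computing $\min_t\psi(t)$ is the functional aggregate query~\cite{FAQ16} without free attributes over the min-sum semiring.

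Our construction adapts by a change of order. We sort each block of a $P$-table by the total weight of the relations that meet $P$. A move to an earlier tuple of a block then never increases the weight, and the forest behind Theorem~\ref{thm:enum} becomes heap-ordered.

\begin{theorem}\label{thm:weights}
For any natural join query $Q$ and database $\D$ with weights as above, a result tuple of minimum weight, if one exists, can be found in time $\softO(|\D|^{\rw(Q)})$. After pre-computation in the same time, the result can be enumerated in non-decreasing order of weight with $\calO(\log|\D|)$ delay.
\end{theorem}

The ranked enumeration uses a priority queue, so its extra space is not constant. Earlier bounds for this problem use the submodular width~\cite{Anyk20}. The theorem is consistent with the lower bounds for min-sum circuits~\cite{FKZ24}, because our algorithm branches on comparisons of weights.

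\section{Conclusion}

Generating covers store the result tuples that no recorded local change can decrease. They offer the enumeration guarantee of covers and factorized representations, can be computed within the submodular-width bound for every join query, and are polynomially smaller than all factorized representations in the worst case for the queries $Q_k$.

Three questions remain open. For graph queries of treewidth $\tau$, the infimum of $\rw(Q)/(\tau+1)$ lies between $1/3$ and $3/8$, and we do not know its value. We do not know whether $\subw(Q)/\rw(Q)$ is bounded for queries of arbitrary arity. Finally, we do not know whether a combinatorial algorithm can count the tuples of $Q_k(\D)$ polynomially faster than $|\D|^{2k-1}$.

\appendix

\section{Missing Proofs of Section~\ref{sec:covers}}

\subsection{Proof of Theorem~\ref{thm:enum}}

\step{Pre-computation.}
We sort each table by its boundary values and, within each block, lexicographically. We build a dictionary that maps each tuple of the table to its position. There are constantly many tables, so we can test in constant time whether a given set reduces a given tuple. We delete the reducible tuples from $K$. Afterwards, $K$ is exactly the set of irreducible result tuples. All this takes time $\calO(s\log s)$.

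\step{The forest.}
Fix an order on the non-empty subsets of $V$. The \emph{label} of a reducible tuple $t\in Q(\D)$ is the first set $P$ that reduces it. Its \emph{parent} is obtained by moving $\pi_{\cP}t$ to its immediate predecessor in its block. The parent is a smaller result tuple. The parent relation thus defines a forest on $Q(\D)$ whose set of roots is $K$.

For a result tuple $t$ and a set $P$, there is at most one child of $t$ with label $P$. The only candidate is obtained by moving $\pi_{\cP}t$ to its immediate successor in its block, provided that $\pi_{\cP}t$ is in $M_P$ and has a successor. This candidate is a result tuple, and it is such a child if and only if its label is $P$. Hence the label, the parent, and the children of a tuple are computable in constant time.

\step{Traversal.}
We scan $K$ and traverse each tree depth-first, visiting children in the order of their labels. When we leave a non-root tuple, we recompute its parent and its label and continue with the next label. We need to store only the current tuple, the next label to try, the parity of the current depth, and a position in $K$. Constant time passes between consecutive events of entering or leaving a tuple.

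We output a tuple of even depth when we enter it, and a tuple of odd depth when we leave it. Each result tuple is output exactly once. There are two kinds of events without output.
\begin{itemize}
\item After entering a tuple of odd depth, we either enter a child, which has even depth, or leave the tuple.
\item After leaving a tuple of even depth, we enter a sibling or the next root, leave its parent, or terminate.
\end{itemize}
In each case, the next event produces an output or ends the enumeration. The delay is therefore constant. \qed

\subsection{Proof of Proposition~\ref{prop:one}}

Let $(K,\{M_P\}_P)$ be a generating cover of size $s$. For each $P$ and each $u\in M_P\cap\pi_{\cP}Q(\D)$, choose one result tuple with projection $u$. Let $C$ consist of the chosen tuples and the tuples of $K$. Then $|C|\leq s$, and each $\pi_{\cP}C$ is a $P$-table.

Let $t\in Q(\D)\setminus C$. Since $t\notin K$, there are a set $P$ and tuples $u'<u$ in one block of $M_P$ with $u=\pi_{\cP}t$. The move from $u$ to $u'$ shows that $u'$ is also the projection of a result tuple. Both $u$ and $u'$ thus belong to $\pi_{\cP}C$, and $P$ reduces $t$ with respect to the new tables. \qed

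\subsection{Proof of Proposition~\ref{prop:subw}}

The function that is $1$ on all non-empty sets and $0$ on the empty set is a rigid edge-dominated polymatroid. Hence $\rw(Q)\geq 1$.

For the upper bound, let $h$ be rigid and edge-dominated. It suffices to show that every decomposition has a bag $B$ with $h(B)=h(V)$. Suppose instead that all bags of some decomposition have $h(B)<h(V)$. Root its tree. For a node $x$, let $B_x$ be its bag and $V_x$ the union of the bags in its subtree. Let $Z_x$ be the intersection of $B_x$ with the bag of its parent, with $Z_x=\emptyset$ at the root. We show from the leaves upwards that
\[
h(V_x)=h(B_x)=h(Z_x).
\]

Each child $y$ of $x$ has $h(V_y\mid Z_y)=0$ by induction. Since $Z_y\subseteq B_x$, submodularity gives $h(V_x)=h(B_x)<h(V)$. Let $P=V_x\setminus Z_x$. If $P$ is empty, we are done. Otherwise, the attributes of $P$ occur only in bags of the subtree of $x$. Every schema that meets $P$ is therefore contained in $V_x$, so $\cP\subseteq V_x$ and $\bP\subseteq Z_x$. It follows that $h(\cP)<h(V)$, and rigidity gives $h(P\mid\bP)=0$. Hence $h(P\mid Z_x)=0$, which means $h(V_x)=h(Z_x)$.

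At the root, we obtain $h(V)=h(B_x)<h(V)$, a contradiction. \qed

\section{Missing Proofs of Section~\ref{sec:computing}}

\subsection{Proof of Lemma~\ref{lem:call}}

Let $c$ be the minimum of $h(V)$ and of the values $h(\cP)$ for $P\in\calP\setminus\calF$. The truncation $h'(X)=\min\{h(X),c\}$ of a polymatroid is a polymatroid. It is edge-dominated, and $h'(V)=c$.

If $P\in\calF$, then $h'(\cP)=h'(\bP)$, since the same equality holds for $h$. Every other non-empty set $P$ is either in $\calP\setminus\calF$ or has $\cP=V$. In both cases, $h'(\cP)=c=h'(V)$. Hence $h'$ is rigid, and $c\leq\rw(Q)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We run the algorithm in Figure~\ref{fig:algorithm}.

\step{Correctness.}
The algorithm checks all tuples before inserting them. Thus $K\subseteq Q(\D)$, and each $M_P$ is a $P$-table. Each relation $F_P$ has at most one tuple for any given boundary values, so it satisfies $\bP\to\cP$, as Theorem~\ref{thm:panda} requires.

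Let $t\in Q(\D)$ be irreducible with respect to the final tables. We say that a call \emph{retains} $t$ if $\pi_{\cP}t\in F_P$ for all sets $P$ in its family $\calF$. The initial call retains $t$. Consider a call that retains $t$ and has the largest family $\calF$ among such calls. By Theorem~\ref{thm:panda}, one of the following holds in this call.
\begin{itemize}
\item We have $t\in T_V$. Then $t$ is added to $K$.
\item We have $\pi_{\cP}t\in T_{\cP}$ for some $P\in\calP\setminus\calF$. Since $t$ is a result tuple, $\pi_{\cP}t$ belongs to the corresponding set $T$, which is a subset of the final table $M_P$. Since $t$ is irreducible, $\pi_{\cP}t$ is the least tuple of its block in $M_P$, and hence also in $T$. So $\pi_{\cP}t\in F_P$, and the recursive call for $\calF\cup\{P\}$ retains $t$.
\end{itemize}
The second case contradicts the choice of the call. Therefore $K$ contains all irreducible tuples.

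\step{Time and size.}
The recursion has depth and branching at most $|\calP|$, so the number of calls is constant. By Lemma~\ref{lem:call}, the exponent $b$ of Theorem~\ref{thm:panda} is at most $\rw(Q)$ in every call. Moreover, $\rw(Q)\geq 1$ by Proposition~\ref{prop:subw}.

If the relations $F_P$ passed to a call have size $\softO(|\D|^{\rw(Q)})$, then \textsf{PANDA} runs in time $\softO(|\D|^{\rw(Q)})$. This also bounds the size of its output and of the relations passed to the next calls. The remaining steps are sorting and lookups. By induction on the depth, every call takes time $\softO(|\D|^{\rw(Q)})$. The total time also bounds the size of the generating cover. \qed

\section{Missing Proofs of Section~\ref{sec:separation}}

Throughout this appendix, $n=3k-1$. Congruences are modulo $3$, and nodes of $G_k$ are read modulo $n$.

\subsection{Proof of Lemma~\ref{lem:upper}}

Let $h$ be a rigid edge-dominated polymatroid for $Q_k$. In the arguments of $h$, a node $v$ stands for the set $\{v^-,v^+\}$. This set is the schema of a relation, so $h(v)\leq 1$.

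If $h(V)\leq k+1$, we are done, because $k+1\leq n/2$ for $k\geq 3$. Assume $h(V)>k+1$. For $P=\{v^-,v^+\}$, the set $\cP$ consists of the attributes of $v$ and of its $k$ neighbors. Hence $h(\cP)\leq k+1<h(V)$, and rigidity gives
\begin{equation}\label{eq:fd}
h(v\mid\text{the neighbors of }v)=0\qquad\text{for every node }v.
\end{equation}

Let $\mu_v=h(v\mid 0,\dots,v-1)$, so that $\sum_v\mu_v=h(V)$. For a residue $c$, let $A_c$ be the set of nodes $v\in\{0,\dots,n-1\}$ with $v\equiv c$. Fix $c$. We expand $h(V)$ as a telescoping sum, starting with $A_{c+1}$ and adding the other nodes in increasing order. When a node $v$ is added, all smaller nodes are present, so it contributes at most $\mu_v$. If $v\in A_c$, its larger neighbors lie in $A_{c+1}$ and are present as well, so it contributes $0$ by~\eqref{eq:fd}. Therefore
\[
h(V)\leq|A_{c+1}|+\sum_{v\in A_{c+2}}\mu_v .
\]
Summing over the three residues yields $3h(V)\leq n+h(V)$, that is, $h(V)\leq n/2$. \qed

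\subsection{Proof of Lemma~\ref{lem:bramble}}

The \emph{gaps} of a set of nodes are the distances between its consecutive elements along the cycle $0,1,\dots,n-1$. They sum to $n$. The graph $G_k$ has no triangle, since the three gaps of a triangle would all be $\equiv 1$, whereas $n\equiv 2$. We establish three further facts.

\step{(a) For $\delta\in\{1,2\}$, the nodes other than $i$ and $i+\delta$ that are adjacent to neither of them form an independent set.}
By rotation, assume $i=0$. The node $1$ is adjacent to $0$, so each node $j$ in question satisfies $j>\delta$, $j\not\equiv 1$, and $j\not\equiv\delta+1$. This leaves $j\equiv 0$ if $\delta=1$, and $j\equiv 2$ if $\delta=2$. Nodes with the same residue are not adjacent.

\step{(b) An independent set has at most $k$ nodes.}
It has no gap $1$. If all its gaps are at least $3$, it has at most $n/3<k$ nodes. Otherwise, we may assume that it contains $0$ and $2$. By the proof of (a), it is then a subset of $\{0\}\cup\{2,5,\dots,3k-4\}$, which has $k$ nodes.

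\step{(c) If $A$ and $B$ do not touch and each contains an edge, then $|A|+|B|\leq k+1$.}
By (a), neither $A$ nor $B$ contains two nodes $i$ and $i+\delta$ with $\delta\in\{1,2\}$. Consecutive nodes are adjacent, so $A\cup B$ has no gap $1$. Each of its gaps of length $2$ leads from $A$ to $B$ or from $B$ to $A$.

Consider two different gaps of length $2$ that lead from $A$ to $B$. By rotation, assume that they start at $0$ and at $j$. Then $0,j\in A$ and $2,j+2\in B$. Since $A$ and $B$ are disjoint and there is no gap $1$, we have $3\leq j\leq n-3$. As $j$ is not adjacent to $2$, we have $j\not\equiv 0$. As $j+2$ is not adjacent to $0$, we have $j\not\equiv 2$. Hence $j\equiv 1$, and $j$ is adjacent to $0$.

The starting nodes of such gaps are thus pairwise adjacent. There are at most two of them, because $G_k$ has no triangle. The same holds for gaps from $B$ to $A$. All but at most four gaps therefore have length at least $3$. This gives $3k-1\geq 3(|A|+|B|)-4$ and proves (c).

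\step{A bramble in $G_k$.}
For each set $U$ of $k+1$ nodes, fix a largest connected component $C_U$ of the subgraph induced by $U$. By (b), it contains an edge. We claim that these components touch pairwise.

Suppose that $C_U$ and $C_{U'}$ do not touch. Let $W$ be the set of nodes that are neither in $C_U$ nor adjacent to it, and define $W'$ from $C_{U'}$ in the same way. The set $W$ contains $C_{U'}$ and hence an edge, so $|C_U\cup W|\leq k+1$ by (c). Since $U\subseteq C_U\cup W$, we get $U=C_U\cup W\supseteq C_{U'}$. Symmetrically, $U'=C_{U'}\cup W'\supseteq C_U$.

Each of the two components is thus a connected subset of both $U$ and $U'$. By their choice, they have the same size. So $C_{U'}$ is a connected subset of $U$ of maximum size, and hence a component of $U$. This implies $U\subseteq C_{U'}\cup W'=U'$. Then $U=U'$ and $C_U=C_{U'}$, a contradiction.

A set of at most $2k-2$ nodes is disjoint from some set $U$ of $k+1$ nodes, and hence from $C_U$. The bramble therefore has order at least $2k-1$.

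\step{A bramble in the graph of $Q_k$.}
Take all sets obtained from some $C_U$ by choosing one attribute for each of its nodes. These sets are connected and touch pairwise, because the two attributes of a node are adjacent. A set $Z$ of fewer than $4k-2$ attributes contains both attributes of at most $2k-2$ nodes. There are thus $k+1$ nodes that each have an attribute outside $Z$, and some member of the bramble avoids $Z$. \qed

\subsection{Proof of Lemma~\ref{lem:circuit}}

The argument follows the approach of~\cite{BV25,SV26}. Let $Q$ have $m$ relation symbols and $p$ attributes, and let $s=\lceil 3\log_2 d\rceil$.

\step{The database.}
Include each pair of $[d]^2$ in each relation independently with probability $1/2$. The result has expected size $2^{-m}d^p$ and size at most $d^p$. Hence it has size at least $2^{-m-1}d^p$ with probability at least $2^{-m-1}$. The probability that some relation contains the Cartesian product of two sets of $s$ values is at most $m\,d^{2s}2^{-s^2}$, which tends to $0$. For large $d$, we can therefore fix a database $\D$ that has $\Omega(d^p)$ result tuples and contains no such product. Since $|Q(\D)|\leq|R_1|\,d^{p-2}$, its size is $\Theta(d^2)$.

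\step{Boxes.}
Consider a circuit for $Q(\D)$. At the cost of a constant factor in size, we assume that every non-input gate has two children. Let $S(g)$ be the relation computed by a gate $g$. Let $C(g)$ be the set of all tuples $c$ over $V\setminus\att(g)$ with $S(g)\times\{c\}\subseteq Q(\D)$, and let $L(g)=S(g)\times C(g)$. We associate \emph{boxes} with the non-input gates.
\begin{itemize}
\item A union gate $g$ has the box $S(g')\times C(g)$ for each child $g'$. This box is contained in both $L(g)$ and $L(g')$, since $S(g')\subseteq S(g)$ and $C(g)\subseteq C(g')$. The two boxes together cover $L(g)$.
\item A product gate $g$ with children $g_1$ and $g_2$ has the single box $L(g)$. It is contained in $L(g_1)$, since $S(g_2)\times C(g)\subseteq C(g_1)$, and likewise in $L(g_2)$.
\end{itemize}
The number of boxes is at most the number of wires.

For a non-empty relation $L$ over $V$, let $Z(L)$ be the set of attributes that take fewer than $s$ values in $L$. If $L\subseteq L'$, then $Z(L)\supseteq Z(L')$. When $L(g)$ is non-empty, every edge between $\att(g)$ and its complement has an endpoint in $Z(L(g))$; otherwise, the relation of that edge would contain a product of two sets of $s$ values. Consequently:
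\begin{equation}\label{eq:side}
\text{a connected set that avoids $Z(L(g))$ is contained in $\att(g)$ or disjoint from it.}
\end{equation}

\step{Each result tuple lies in a box $L$ with $|Z(L)|\geq q$.}
Suppose that a result tuple $t$ lies in no such box. Then, for each box $L$ containing $t$, some member of the bramble avoids $Z(L)$. Call a gate $g$ \emph{good} if $t\in L(g)$ and some member of the bramble is contained in $\att(g)\setminus Z(L(g))$. The output gate is good, since $t$ lies in one of its boxes. No input gate $g$ is good, since its only attribute is in $Z(L(g))$.

Let $g$ be a good gate, witnessed by a member $X$. Let $L$ be a box of $g$ that contains $t$, and let $X'$ be a member that avoids $Z(L)$. The set $X\cup X'$ is connected and avoids $Z(L(g))$. By~\eqref{eq:side}, $X'\subseteq\att(g)$. If $g$ is a union gate, then $X'$ shows that the child defining $L$ is good. If $g$ is a product gate, then $X'$ avoids both $Z(L(g_1))$ and $Z(L(g_2))$. By~\eqref{eq:side}, it is contained in $\att(g_1)$ or in $\att(g_2)$, and the corresponding child is good. Every good gate thus has a good child, which is impossible in a finite circuit.

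\step{Counting.}
A box $L$ with $|Z(L)|\geq q$ has at most $s^qd^{p-q}$ tuples. Such boxes cover $\Omega(d^p)$ tuples, so there are $\Omega((d/s)^q)$ of them. \qed

\subsection{Proof of Theorem~\ref{thm:separation}}

\step{Proof of statement (i).}
The $k$ nodes $0,3,\dots,3k-3$ are independent in $G_k$. Form a central bag from the attributes of the other $2k-1$ nodes. For each of the $k$ independent nodes, attach a bag with its attributes and those of its $k$ neighbors. This is a decomposition of $Q_k$. Since $k+1\leq 2k-1$, each bag is covered by at most $2k-1$ schemas $\{v^-,v^+\}$. Hence $\fhtw(Q_k)\leq 2k-1$.

By Lemma~\ref{lem:bramble}, every decomposition has a bag with at least $4k-2$ attributes. The edge-dominated polymatroid $h(X)=|X|/2$ thus gives $\subw(Q_k)\geq 2k-1$. As $\subw\leq\fhtw$, both widths are $2k-1$. The size bound is Lemma~\ref{lem:circuit} with $q=4k-2$.

\step{A clique minor.}
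The other two statements use a clique embedding in the sense of~\cite{FKZ23}. For each node $i$, let $E_i=\{i^+,(i+1)^-\}$. These $n$ sets partition the attributes, and each is an edge of the query.

Any two of them are joined by an edge. To see this, assume by rotation that they are $E_0$ and $E_j$. If $j\in\{1,n-1\}$, they contain the two attributes of one node. Otherwise, the differences $j-1$, $j$, and $j+1$ all occur between $\{0,1\}$ and $\{j,j+1\}$. They lie between $1$ and $n-1$, and one of them is $\equiv 1$.

Given a symmetric relation $H\subseteq[d]^2$, let $\D_H$ be the database in which the relation over each $E_i$ is the equality on $[d]$ and every other relation is $H$. Its result tuples correspond to the sequences $(x_0,\dots,x_{n-1})$ with $(x_i,x_j)\in H$ for all $i\neq j$, where $x_i$ is the common value on $E_i$.

\step{Proof of statement (ii).}
Take $H=[d]^2$. Then $|\D_H|=\Theta(d^2)$, and the result has $d^n$ tuples. Consider any generating cover $(K,\{M_P\}_P)$.

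Each result tuple $t\notin K$ is reduced by some set $P$. The corresponding move changes some value $x_i$, so $E_i\subseteq P$. Then $\cP$ meets every $E_j$, and $\pi_{\cP}t\in M_P$ determines $t$. Distinct tuples outside $K$ thus account for distinct table entries. The generating cover has size at least $d^n=\Omega(|\D_H|^{n/2})$. By Theorem~\ref{thm:main}, this implies $\rw(Q_k)\geq n/2$. Lemma~\ref{lem:upper} gives the reverse inequality.

\step{Proof of statement (iii).}
Let $H$ be the edge relation of a graph without loops on $d$ nodes. The database $\D_H$ has size $\calO(d^2)$ and can be built in that time. The result is non-empty if and only if the graph has an $n$-clique. For $0<\epsilon<1$, an emptiness test running in time $\calO(|\D|^{n/2-\epsilon})$ would therefore detect $n$-cliques in time $\calO(d^{n-2\epsilon})$. \qed

\subsection{Proof of Proposition~\ref{prop:limit}}

A \emph{separation} of the query graph is a pair $(A,B)$ with $A\cup B=V$ and no edge between $A\setminus B$ and $B\setminus A$. Its order is $|A\cap B|$. A \emph{tangle} of order $\theta$ contains exactly one of $(A,B)$ and $(B,A)$ for each separation of order less than $\theta$, such that the graph is not the union of the subgraphs induced by the first components of any three of its members.

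We use two results of Robertson and Seymour~\cite{RS91}. First, a graph of treewidth $\tau\geq 1$ has a tangle of order $\theta\geq 2(\tau+1)/3$. Second, let $r(X)$ be the least order of a member $(A,B)$ of the tangle with $X\subseteq A$, or $\theta$ if there is none. Then $r$ is the rank function of a matroid on $V$, and $r(V)=\theta$.

The polymatroid $r/2$ is edge-dominated, so it suffices to show that $r$ is rigid. Suppose that $r(\cP)<\theta$. Choose members $(A',B')$ and $(A,B)$ of the tangle with $\cP\subseteq A'$, $\bP\subseteq A$, and $|A\cap B|=r(\bP)$. Then $(A\cup P,B\setminus P)$ is a separation of order at most $r(\bP)$. Every node and every edge of the graph lies in one of the sets $A$, $A'$, and $B\setminus P$. So the tangle cannot contain $(B\setminus P,A\cup P)$, and it contains $(A\cup P,B\setminus P)$. Since $\cP\subseteq A\cup P$, we obtain $r(\cP)=r(\bP)$. \qed

\section{Missing Proofs of Section~\ref{sec:aggregates}}

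\subsection{Proof of Theorem~\ref{thm:weights}}

The \emph{local weight} of a tuple $u$ in a $P$-table is $\sum_{i:S_i\cap P\neq\emptyset}\psi_i(\pi_{S_i}u)$. We order the tuples of $P$-tables by local weight and the result tuples by weight, breaking ties lexicographically in both cases. A move changes the weight of a result tuple by exactly the difference of the two local weights. Hence a move to a smaller tuple of a block again yields a smaller result tuple.

The proofs of Theorems~\ref{thm:enum} and~\ref{thm:main} use only two properties of the order. One is the property just shown. The other is that all $P$-tables for the same $P$ are ordered by the same rule. Both proofs therefore apply to the new order. In time $\softO(|\D|^{\rw(Q)})$, we obtain a forest on $Q(\D)$ whose roots are listed explicitly and in which the constantly many children of a tuple can be computed in constant time. No child has smaller weight than its parent, so a root of minimum weight is a result tuple of minimum weight.

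For ranked enumeration, we place the roots in a priority queue during pre-computation. We repeatedly remove and output a tuple of minimum weight and insert its children. Every tuple that has not been output is in the queue or has an ancestor there. The tuples are thus output once each, in non-decreasing order of weight. The queue holds at most $|Q(\D)|\leq|\D|^m$ tuples, so each step takes time $\calO(\log|\D|)$. \qed

\end{document}
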